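# Strong Convergence and Complexity of Projection Methods for Nonmonotone Variational Inequalities with Stable Regularizations

Claude

*Autonomous unpublished manuscript*

We show that an $L$-Lipschitz variational inequality in a Hilbert space, monotone or not, can be solved at a cost independent of the dimension if all its Tikhonov regularizations, including the problem itself, are stable. If $1/m(t)$ is the stability constant for the parameter $t\ge0$ and $\mathcal I=\int_0^{4L}dt/m(t)$, a nested two-step projection method converges strongly using $O(e^{4\mathcal I})$ evaluations per digit. For every such $m$ that arises without constraints and has $\mathcal I\ge3$, deterministic methods need order $e^{\mathcal I}$. We also prove that bounds on the Jacobians and on their resolvents over a closed set of complex shifts guarantee a dimension-free deterministic method for $C^1$ equations if and only if the set contains a real half-line starting at the origin. For linear equations, any path from the origin to infinity suffices. Finally, for solvable problems satisfying an obtuse angle condition, we determine the optimal deterministic rate exponent within a factor $\sqrt2$.

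## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $A:C\to H$ is $L$-Lipschitz. We seek $x^*\in C$ with
$$\langle Ax^*,y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
The solution set is written $VI(C,A)$. With $N_C$ the normal cone and $F=A+N_C$, problem (1.1) reads $0\in Fx^*$. We measure accuracy by the residual $r(x)=\operatorname{dist}(0,Fx)$.

For monotone $A$, the standard tool is the extragradient method of Korpelevič [1]. Noor [2] proposed instead to repeat one projection step.

**Algorithm 1.1** (see [2]). From $x_0\in C$, compute
$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=P_C(y_n-\lambda Ay_n).\tag{1.2}$$

Yao, Noor, and Liou [3] added a vanishing regularization. For inverse-strongly monotone $A$, they obtained strong convergence to the minimum-norm solution.

**Algorithm 1.2** (see [3]). From $x_0\in C$, compute
$$y_n=P_C[(1-\alpha_n)(x_n-\lambda Ax_n)],\qquad x_{n+1}=P_C(y_n-\lambda Ay_n).\tag{1.3}$$

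How far can these two devices, repetition and regularization, go without monotonicity? With no structure at all, the cost is exponential in the dimension [4]. Dimension-free results are available under weak Minty, cohypomonotone, or semimonotone conditions [5–7], each of which imposes one quadratic inequality on $F$. Regularization has been studied for $P_0$ complementarity problems [8], but without a dimension-free operation count. For linear equations, polynomial iterations need only a path from $0$ to $\infty$ that avoids the spectrum, together with resolvent bounds along it [9]. Azizian et al. [10] applied this spectral viewpoint to nonlinear problems, where their guarantees are local.

Our only hypothesis concerns the *stability modulus*
$$m_F(t)=\inf\left\{\frac{\|w-w'+t(x-x')\|}{\|x-x'\|}: w\in Fx,\ w'\in Fx',\ x\ne x'\right\},\quad t\ge0.\tag{1.4}$$
Thus $1/m_F(t)$ is the Lipschitz constant with which solutions of the regularized problem $u\in Fx+tx$ depend on $u$. Their existence is not assumed. The function $m_F$ is 1-Lipschitz. Here are some examples.

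- If $A$ is monotone, then $m_F(t)\ge t$.
- If $A$ is a uniform $P$-function on a box, then $m_F$ is bounded away from zero.
- If a game on a product of convex sets becomes monotone after weighting the players by factors in $[1,K^2]$, then $m_F(t)\ge t/K$.
- If $C=\mathbb R^d$, $A$ is $C^1$, and each Jacobian is similar to a monotone matrix through a similarity of condition number at most $K$, then $m_F(t)\ge t/K$ by Lemma 2.2. The similarity may vary from point to point.

For $\theta\in[\pi/2,\pi)$, the bound $m_F(t)\ge t\sin\theta$ for all $t>0$ is equivalent to the *angle condition*
$$\langle w-w',x-x'\rangle\ge\cos\theta\,\|w-w'\|\,\|x-x'\|,\quad w\in Fx,\ w'\in Fx'.\tag{1.5}$$
When $C=H$, it covers all $\tau$-cohypomonotone mappings with $\tau L<1$, a subclass for which [6] has a better rate than ours. It also covers mappings that satisfy no weak Minty condition. An example is multiplication by $e^{i\theta}/j$ on the $j$th plane of $\ell^2$, with $\theta>\pi/2$.

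In this paper, we show that nesting the two-step scheme solves every problem with $m_F>0$ on $[0,\infty)$, and that the logarithm of its cost is optimal within a constant factor (Theorems 3.1 and 3.2). We then show that the regularization ray cannot be replaced by any nonreal path, so the linear theory has no global nonlinear analogue (Theorems 3.3 and 3.4). Theorem 3.5 gives a faster single-loop method under (1.5). All lower bounds concern deterministic methods in sufficiently large dimension. To our knowledge these results are new.

Several ideas come from elsewhere. Nested contractions underlie the classical method of continuity, which Gaponenko [11] turned into an algorithm for monotone equations. Our lower bounds use Nemirovsky's adversary argument [12] and the basic step of convex integration [13]. Theorem 3.5 uses fractional difference weights [14], the homotopy argument of [15], and exponentially weighted inequalities in the spirit of [16].

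## 2. Preliminaries

We use two properties of the projection:

(i) $y=P_Cu$ if and only if $u-y\in N_Cy$;

(ii) $N_C$ is monotone, and its values on $C$ are closed convex cones.

A *method* is a deterministic rule that evaluates $A$ at finitely many points, each chosen in the light of earlier values, and then returns a point. It may know the dimension and the constants of the problem class.

**Lemma 2.1** (see [17]). *If $A$ is monotone and $VI(C,A)\neq\emptyset$, then the solution of $0\in Fx+\varepsilon x$ converges strongly to the minimum-norm element of $VI(C,A)$ as $\varepsilon\downarrow0$.*

**Lemma 2.2** (Hadamard; see [18]). *If $G:\mathbb R^d\to\mathbb R^d$ is $C^1$ and $\|G'(x)^{-1}\|\le M$ for all $x$, then $G$ is bijective and $G^{-1}$ is $M$-Lipschitz.*

For a nonempty compact set $\Sigma\subset\mathbb C$, let $\delta_n(\Sigma)$ be the infimum of $\max_\Sigma|p|$ over real polynomials $p$ of degree at most $n$ with $p(0)=1$.

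**Lemma 2.3.** *Suppose that each $\zeta\in\Sigma$ is assigned a real square matrix $B_\zeta$ and a unit vector $b_\zeta$ such that*
$$\|p(B_\zeta)b_\zeta\|\ge a|p(\zeta)|\quad\text{for all real polynomials }p.\tag{2.1}$$
*Then for each $n$ there is a dimension $d$ with the following property. For every method on $\mathbb R^d$ with $n$ evaluations, there is a mapping $Ax=Bx-b$ on which its output $x$ satisfies $\|Ax\|\ge a\,\delta_{n+1}(\Sigma)$. Here $\|b\|=1$, and $B$ is orthogonally similar to a direct sum of matrices $B_\zeta$.*

*Proof.* By the minimax theorem, some probability measure $\nu$ on $\Sigma$ satisfies $\int|p|^2d\nu\ge\delta_{n+1}(\Sigma)^2$ for all real $p$ of degree at most $n+1$ with $p(0)=1$. Only finitely many moments are involved, so by Carathéodory's theorem we may take $\nu$ finitely supported. Let $B_0=\bigoplus B_\zeta$ and $b_0=(\nu(\{\zeta\})^{1/2}b_\zeta)$, summed over the support, and let $E$ be the underlying space. Then $\|p(B_0)b_0\|\ge a\delta_{n+1}(\Sigma)$ for all such $p$.

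On $E^{2n+4}$, put $B_1=B_0\oplus\cdots\oplus B_0$ and $b=(b_0,0,\dots,0)$. We build a linear isometry $V$ on a growing subspace $D$, starting with $D=\mathbb Rb$ and $Vb=b$. After $k$ evaluations we will have $\dim D\le2k+1$, and the first components of vectors in $V(D)$ will lie in $\operatorname{span}\{b_0,\dots,B_0^kb_0\}$.

If the next point $x$ is not in $D$, extend $V$ to $D+\mathbb Rx$. Do this by sending the new unit normal to a unit vector that is orthogonal to $V(D)$ and has first component zero. If necessary, extend $V$ by one more dimension so that $B_1Vx$ lies in its range. Answer $V^{-1}B_1Vx-b$. Both properties are preserved.

Perform the first extension also for the output $x$. Then complete $V$ to an orthogonal map and put $B=V^{-1}B_1V$. All the answers are values of $Bx-b$. At the output, the first component of $V(Bx-b)$ equals $-p(B_0)b_0$ for a polynomial $p$ as above. $\square$

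Multiplication by $\zeta$ on $\mathbb R^2\cong\mathbb C$ satisfies (2.1) with $a=1$. We call this choice the *normal blocks*.

**Lemma 2.4.** (a) *Suppose that $0\notin\Sigma$, and that $f$ maps the complement of $\Sigma$ in the Riemann sphere conformally onto the unit disc, with $f(\infty)=0$. Then $\delta_n(\Sigma)\ge|f(0)|^n$.*

(b) *Let $\theta\in[\pi/2,\pi)$, $\beta_0=2-2\theta/\pi$, and $\mu_n=\frac12\sin^2\theta\,(2n)^{-\beta_0}$. Then the set*
$$\Sigma_n=\{\zeta:|\arg\zeta|\le\theta,\ \mu_n\le|\zeta|\le1\}$$
*satisfies $\delta_n(\Sigma_n)\ge1/3$.*

*Proof.* Part (a) is the maximum principle applied to $pf^n$.

For (b), put $\ell=\frac12\sin\theta$ and $\mu=\ell(2n)^{-\beta_0}$. Let $Z$ be the closure of $\{\zeta:|\arg(\zeta/(\ell-\zeta))|\le\theta\}$. It is bounded by two circular arcs of diameter $\ell/\sin\theta$ with chord $[0,\ell]$. It lies in $\{|\arg\zeta|\le\theta,\ |\zeta|\le1/2\}\cup\{0\}$, so $\mu+Z\subset\Sigma_n$.

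The exterior of $Z$ is mapped onto the disc by $(1-\xi)/(1+\xi)$, where $\xi=(\zeta/(\zeta-\ell))^{1/\beta_0}$. At $\zeta=-\mu$ we have $0<\xi\le1/(2n)$. By (a), $\delta_n(\Sigma_n)\ge((2n-1)/(2n+1))^n\ge1/3$. $\square$

Call a matrix *$K$-diagonalizable* if it equals $VDV^{-1}$, with $D$ real diagonal and $\|V\|,\|V^{-1}\|\le\sqrt K$. This property is preserved by direct sums, orthogonal similarities, and real multiples. The next lemma shows that, on any finite set, a nonlinear mapping whose Jacobians have real spectrum can imitate a complex eigenvalue.

**Lemma 2.5.** *Let $J=[s_-,s_+]$, with $s_-<s_+$, lie in the interior of a compact interval $J'$, and let $\delta>0$. Let $Z\subset\mathbb C$ be a bounded set, each point of which lies in $J$ or sees $J$ under an angle of at least $\delta$. Then there are $k$, $K$, and $a>0$ such that each $\zeta\in Z$ has a $k\times k$ matrix $B_\zeta$ with these properties:*

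(a) *(2.1) holds with $b_\zeta=e_1$;*

(b) *for every finite $X\subset\mathbb R^k$, there is a $C^\infty$ mapping $G:\mathbb R^k\to\mathbb R^k$ that agrees with $B_\zeta$ on $X$ and whose Jacobians are all $K$-diagonalizable with eigenvalues in $J'$.*

*Proof.* For a monic polynomial $p(z)=z^k+\sum_{j<k}c_jz^j$, let $M_p$ be its companion matrix. Thus $M_pe_j=e_{j+1}$ for $j<k$, and $M_pe_k=-\sum_jc_je_{j+1}$.

Fix $k\ge\pi/\delta$, and take $\eta>0$ so small that $[s_--k\eta,s_++k\eta]$ lies in the interior of $J'$. Put
$$p_s(z)=\prod_{j=1}^k(z-s-j\eta),\qquad s\in[s_--k\eta,\,s_+].$$
This compact family has a compact neighborhood $\mathcal P$, among real monic polynomials of degree $k$, all of whose members have $k$ distinct roots in $J'$. By compactness, the matrices $M_p$ with $p\in\mathcal P$ are $K$-diagonalizable for a single $K$.

As $s$ varies, each root of $p_s$ sweeps over $J$. If $\zeta\in J$, some $p_s$ therefore vanishes at $\zeta$. If $\zeta\in Z$ is not real, the arguments of the $k$ factors of $p_s(\zeta)$ all move in the same direction, each by at least $\delta$. Hence $p_{s_1}(\zeta)/p_{s_2}(\zeta)<0$ for some $s_1,s_2$. In either case, a convex combination $\bar p=\vartheta p_{s_1}+(1-\vartheta)p_{s_2}$ vanishes at $\zeta$.

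Put $B_\zeta=M_{\bar p}$. The functional $l(x)=\sum_jx_j\zeta^{j-1}$ satisfies $l(B_\zeta x)=\zeta l(x)$. So $l(p(B_\zeta)e_1)=p(\zeta)$, which proves (a) because $Z$ is bounded.

Choose a smooth function $s(\tau)$ on $[0,1]$, with values in the parameter interval, that equals $s_1$ near both ends. Let it spend nearly the fraction $\vartheta$ of the time at $s_1$ and nearly the fraction $1-\vartheta$ at $s_2$. Then the loop
$$q_\tau=p_{s(\tau)}+\bar p-\int_0^1p_{s(\tau')}\,d\tau'$$
stays in $\mathcal P$, is constant near its ends, and has mean $\bar p$.

Let $\tau_1<\dots<\tau_l$ be the distinct last coordinates of the points of $X$. Define a smooth map $Q:\mathbb R\to\mathcal P$ by running once through the loop, at constant speed, on each $[\tau_i,\tau_{i+1}]$, and by putting $Q=q_0$ elsewhere. Set
$$G(x)=\sum_{j<k}x_je_{j+1}+\tau_1B_\zeta e_k+\int_{\tau_1}^{x_k}M_{Q(\tau)}e_k\,d\tau .$$
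Then $G'(x)=M_{Q(x_k)}$. Since $p\mapsto M_p$ is affine, $G(x)=B_\zeta x$ whenever $x_k$ is one of the $\tau_i$. $\square$

Finally, fix $q\in[1/2,1)$. Let $\ell_q$ be the space of sequences $e=(e_n)_{n\in\mathbb Z}$ in $H$ with $e_n=0$ for $n\le0$ and $\sum q^{-2n}\|e_n\|^2<\infty$. For $|z|=1$, put $\hat e(z)=\sum q^{-n}e_nz^n$ and $\rho=|1-qz|\in[1-q,2]$. Define
$$\langle e,v\rangle_a=\int\rho^a\operatorname{Re}\langle\hat e,\hat v\rangle,\qquad\|e\|_a^2=\langle e,e\rangle_a,$$
where the integral is the mean over the unit circle. In particular, $\|e\|_0^2=\sum q^{-2n}\|e_n\|^2$.

**Lemma 2.6.** *Let $e,v\in\ell_q$, $c\ge0$, and $0<\beta<1$. Suppose that $\langle v_n-v_l,e_n-e_l\rangle\ge-c\|v_n-v_l\|\|e_n-e_l\|$ for all $n,l\in\mathbb Z$. Then*
$$\langle e,v\rangle_1\ge-\frac{c}{\cos(\pi\beta/2)}\,\|e\|_{1+\beta}\|v\|_{1-\beta}.\tag{2.2}$$

*Proof.* For $\tau>0$, expand
$$\frac{\tau^2}{\tau^2+\rho^2}=\frac{\tau^2}{\tau^2+1+q^2-q(z+z^{-1})}=\sum_{j\in\mathbb Z}\pi_jz^j$$
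as a geometric series in $z+z^{-1}$. Then $\pi_j=\pi_{-j}\ge0$, and putting $z=q$ gives $\sum\pi_jq^j=1$.

Let $\xi_n=(e_n,v_n)$ and $Q(x,w)=2\langle x,w\rangle+c(t\|x\|^2+\|w\|^2/t)$, where $t>0$. By hypothesis, $Q(\xi_n-\xi_l)\ge0$. Expanding $Q$ and using Parseval's identity, we get
$$0\le\frac12\sum_{n,l}\pi_{n-l}\,q^{-n-l}Q(\xi_n-\xi_l)=\int\frac{\rho^2}{\tau^2+\rho^2}\Big(2\operatorname{Re}\langle\hat e,\hat v\rangle+ct\|\hat e\|^2+\frac ct\|\hat v\|^2\Big).$$
Take $t=a\tau^\beta$ with $a>0$, and integrate over $\tau\in(0,\infty)$, using
$$\int_0^\infty\frac{\tau^p\rho^2}{\tau^2+\rho^2}\,d\tau=\frac{\pi\rho^{1+p}}{2\cos(\pi p/2)},\qquad|p|<1.$$
This yields
$$2\langle e,v\rangle_1+\frac{c}{\cos(\pi\beta/2)}\big(a\|e\|_{1+\beta}^2+a^{-1}\|v\|_{1-\beta}^2\big)\ge0.$$
Minimizing over $a$ proves (2.2). $\square$

## 3. Main Results

We begin with the nested method. Its first level repeats a step of the type used in (1.3), and each further level repeats the level below it.

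**Theorem 3.1.** *Let $m:[0,4L]\to(0,\infty)$ be 1-Lipschitz with $m\le m_F$, and put $\mathcal I=\int_0^{4L}dt/m(t)$. Define*
$$t_0=4L,\qquad h_j=\min\{t_j,m(t_j)/5\},\qquad t_{j+1}=t_j-h_j,$$
*and let $k$ be the first index with $t_k=0$. For $u\in H$ and $x\in C$, put*
$$\begin{aligned}S_0(u,x)&=P_C[(u-Ax)/t_0],\\ S_{j+1}(u,x)&=S_j(u+h_jy,\,y),\quad\text{where } y=S_j(u+h_jx,\,x).\end{aligned}\tag{3.1}$$
*Then (1.1) has exactly one solution $x^*$. For every $x_0\in C$, the sequence $x_{n+1}=S_k(0,x_n)$ satisfies*
$$r(x_n)\le4^{-n}r(x_0),\qquad\|x_n-x^*\|\le4^{-n}r(x_0)/m(0).\tag{3.2}$$
*Each iteration uses $2^k\le2e^{4\mathcal I}$ evaluations of $A$ and as many projections.*

*Proof.* Put $r_t(u,x)=\operatorname{dist}(u-tx,Fx)$. By (1.4),
$$m(t)\|x-y\|\le r_t(u,x)+r_t(u,y).\tag{3.3}$$
We claim that
$$r_{t_j}(u,S_j(u,x))\le\tfrac14r_{t_j}(u,x)\quad\text{for all }u\in H,\ x\in C.\tag{3.4}$$

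Let $y=S_0(u,x)$, so that $\nu'=u-Ax-t_0y\in N_Cy$. Choose $\nu\in N_Cx$ attaining $r_{t_0}(u,x)$. Then
$$r_{t_0}(u,x)=\|t_0(x-y)+\nu-\nu'\|\ge t_0\|x-y\|$$
by (ii). Also $r_{t_0}(u,y)\le\|Ay-Ax\|\le L\|x-y\|$. This gives (3.4) for $j=0$.

Assume (3.4) for $j$. Put $R=r_{t_{j+1}}(u,x)=r_{t_j}(u+h_jx,x)$ and $y=S_j(u+h_jx,x)$. Then $r_{t_j}(u+h_jx,y)\le R/4$. By (3.3),
$$h_j\|x-y\|\le\tfrac15\left(R+\tfrac R4\right)=\tfrac R4 .$$
Hence
$$r_{t_{j+1}}(u,y)=r_{t_j}(u+h_jy,y)\le r_{t_j}(u+h_jx,y)+h_j\|x-y\|\le R/2 .$$
The second step in (3.1) halves the residual again, which proves (3.4) for $j+1$.

Taking $j=k$ gives $r(x_n)\le4^{-n}r(x_0)$. By (3.3), $\{x_n\}$ is a Cauchy sequence. Choose $w_n\in Fx_n$ with $w_n\to0$. Passing to the limit in $\langle Ax_n-w_n,y-x_n\rangle\ge0$ shows that the limit solves (1.1). Uniqueness and the second bound in (3.2) follow from (3.3).

Finally, $m(t_j-s)\le m(t_j)+s$. So each interval $[t_{j+1},t_j]$, except possibly the last, contributes at least $\log(6/5)$ to $\mathcal I$. Thus $k\le1+\mathcal I/\log(6/5)$, and $\log2/\log(6/5)<4$. $\square$

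When $C=H$, we have $m_F(t)=\operatorname{dist}(-t,\Sigma)$, where $\Sigma$ is the closure of the scaled relative graph of $A$ [19]. This graph consists of the complex numbers with modulus $\|Ax-Ay\|/\|x-y\|$ and argument $\pm\angle(Ax-Ay,x-y)$. Hence the next theorem covers the modulus of every unconstrained problem with $m_F>0$ and $\mathcal I\ge3$.

**Theorem 3.2.** *Let $\Sigma\subset\{|\zeta|\le L\}\setminus(-\infty,0]$ be nonempty and compact, and put $m(t)=\operatorname{dist}(-t,\Sigma)$. Assume that $\mathcal I=\int_0^{4L}dt/m(t)\ge3$, and let $0<\varepsilon<1$. Suppose that in every dimension some method with $n$ evaluations achieves $\|Ax\|\le\varepsilon\|A0\|$ for all $L$-Lipschitz affine mappings $A$ with $m_A\ge m$. Then*
$$n+1\ge\tfrac1{11}\,e^{\mathcal I}\log(1/\varepsilon).\tag{3.5}$$

*Proof.* Let $U$ be the union of $\{|\zeta|>L\}\cup\{\infty\}$ and the open discs $\{|\zeta+t|<m(t)\}$, $t\ge0$. Let $\Sigma'$ be its complement, which contains $\Sigma$. Direct sums of normal blocks with $\zeta\in\Sigma'$ belong to the stated class. By Lemma 2.3, $\varepsilon\ge\delta_{n+1}(\Sigma')$.

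Since $m(t)\le L+t$, we have $L\notin U$. The map $\phi(\zeta)=1/(L-\zeta)$ therefore sends $U$ onto a plane domain $V$. This domain is a union of discs with real centers and half-planes with vertical boundaries. Its vertical sections are intervals symmetric about the real axis, so $V$ is simply connected. Also $V\ne\mathbb C$, since $\Sigma=\{L\}$ would give $\mathcal I=\log5$.

Suppose that $a+ib\notin V$. Then $V$ omits both rays $\{a+iy:|y|\ge|b|\}$. For $b\neq0$, the complement of these rays is the image of the unit disc under $a+2|b|z/(1-z^2)$. Its hyperbolic density, for curvature $-1$, at a real point $x$ is therefore $1/|x-a-ib|$. For $b=0$, the same formula holds for the half-plane containing $V$. By the Schwarz–Pick lemma, the density of $V$ at $x$ is at least this large.

Apply this with $x=\phi(-t)$ and $a+ib=\phi(\zeta_t)$, where $\zeta_t\in\Sigma$ is nearest to $-t$. The density of $U$ at $-t$ is then at least
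$$\frac{|L-\zeta_t|}{(L+t)\,m(t)}\ge\frac1{m(t)}-\frac1{L+t}.$$
If $\zeta_t=L$, this bound is trivial.

By symmetry, $[-\infty,0]$ is a geodesic of $U$. So the hyperbolic distance $D$ from $0$ to $\infty$ is at least $\mathcal I-\log5$. In particular, $e^{-D}\le5e^{-\mathcal I}\le1/2$. The map $f$ of Lemma 2.4(a) thus satisfies
$$|f(0)|=\frac{1-e^{-D}}{1+e^{-D}}\ge\exp(-2.2\,e^{-D})\ge\exp(-11e^{-\mathcal I}).$$
Since $\varepsilon\ge|f(0)|^{n+1}$, (3.5) follows. $\square$

Theorem 3.1 moves a shift $t$ along the real axis. For an affine mapping $Bx-b$, a complex path from $\infty$ to $0$ on which the resolvent is bounded serves equally well. Each resolvent along the path is a Neumann series in a nearby one, so $B^{-1}$ is uniformly approximated by polynomials in $B$. For nonlinear mappings this is false.

**Theorem 3.3.** *Let $\Gamma\subset\mathbb C$ be a closed set containing $0$. The following are equivalent.*

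(a) *For all $L,M,\varepsilon>0$, there is $n$ such that, in every dimension $d$, some method with $n$ evaluations achieves $\|Ax\|\le\varepsilon\|A0\|$ for every $C^1$ mapping $A:\mathbb R^d\to\mathbb R^d$ satisfying*
$$\|A'(x)\|\le L,\qquad\|(A'(x)+\zeta I)^{-1}\|\le M,\qquad\forall x\in\mathbb R^d,\ \zeta\in\Gamma.\tag{3.6}$$

(b) *$\Gamma$ contains $[0,\infty)$ or $(-\infty,0]$.*

*Proof.* Assume (b). Replacing $A$ by $-A$ if necessary, we may suppose that $[0,\infty)\subset\Gamma$. Lemma 2.2 gives $m_A(t)\ge1/M$ for all $t\ge0$, and Theorem 3.1 yields (a).

Now suppose that (b) fails. There are nondegenerate compact intervals $J'_+\subset(0,\infty)$ and $J'_-\subset(-\infty,0)$ such that $-(J_+'\cup J_-')$ is disjoint from $\Gamma$. Choose smaller nondegenerate compact intervals $J_\pm$ in their interiors.

Let $\Sigma$ be the circle whose diameter joins the midpoints of $J_-$ and $J_+$. It surrounds $0$, so $\delta_n(\Sigma)=1$ for all $n$ by the maximum principle. The larger of the two angles under which a point sees $J_+$ and $J_-$ is continuous and positive on $\Sigma$, and so is bounded below. Applying Lemma 2.5 to the two intervals gives matrices $B_\zeta$ for all $\zeta\in\Sigma$, with common constants $K$ and $a$.

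Fix any $n$, take $d$ from Lemma 2.3, and consider any method with $n$ evaluations. That lemma gives a mapping $Bx-b$ on which the output has residual at least $a$. Let $X$ consist of the origin, the evaluation points, and the output.

In the orthonormal coordinates in which $B$ is a direct sum, replace each block by the mapping $G$ of Lemma 2.5(b), chosen to agree with the block at the corresponding components of $X$. The resulting $C^\infty$ mapping $A$ agrees with $Bx-b$ on $X$. The method therefore returns the same point, and there $\|Ax\|\ge a=a\|A0\|$.

All Jacobians of $A$ are $K$-diagonalizable with eigenvalues in $J'_+\cup J'_-$. So (3.6) holds with
$$L=K\max\{|s|:s\in J_+'\cup J_-'\},\qquad M=K/\operatorname{dist}\big(\Gamma,-(J'_+\cup J'_-)\big).$$
The constants $L$, $M$, and $a$ do not depend on $n$. Hence (a) fails for $\varepsilon<a$. $\square$

Even when the spectrum is real and positive, the linear theory gives the wrong answer. Suppose that all Jacobians are $K$-diagonalizable with eigenvalues in $[1,\kappa]$. If $A$ is affine, Chebyshev iteration needs $O(\sqrt\kappa\log(2K/\varepsilon))$ evaluations. In general, Theorem 3.1 applies with $m(t)=(t+1)/K$ and $L=K\kappa$. It needs $O((1+4K\kappa)^{4K})$ evaluations per digit. The exponent of $\kappa$ really is unbounded in $K$.

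**Theorem 3.4.** *For each $\gamma\ge1$, there are $K$ and $a>0$ such that, whenever $n+1\le a\kappa^\gamma$, the following holds in some dimension. For every method with $n$ evaluations, there is a $C^\infty$ mapping $A$ on which its output satisfies $\|Ax\|\ge a\|A0\|>0$, and all Jacobians of $A$ are $K$-diagonalizable with eigenvalues in $[1,\kappa]$.*

*Proof.* Choose $\theta$ with $\beta_0=2-2\theta/\pi=1/\gamma$. Apply Lemma 2.5 with
$$J=[1/2,2],\qquad J'=[1/4,4],\qquad Z=\{e^{i\varphi}:|\varphi|\le\theta\}.$$
For $\zeta$ in the set $\Sigma_{n+1}$ of Lemma 2.4(b), use the block $|\zeta|B_{\zeta/|\zeta|}$. It satisfies (2.1) with the same constant.

The argument in the proof of Theorem 3.3 now gives a $C^\infty$ mapping on which the relative residual of the output is bounded below independently of $n$. Its Jacobians are $K$-diagonalizable with eigenvalues in $[\mu_{n+1}/4,4]$. The ratio of the endpoints is $32(2n+2)^{1/\gamma}/\sin^2\theta$, which is at most $\kappa$ if $a$ is small enough. Multiplying $A$ by $4/\mu_{n+1}$ finishes the proof. $\square$

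We last consider the angle condition, under which $m_F(0)$ may vanish and solutions need not be unique. Here one projection per iteration suffices, provided that the current point is replaced by a weighted sum of all earlier ones. For $0<\beta<1$, write $(1-z)^\beta=1-\sum_{j\ge1}b_jz^j$, so that $b_j\ge0$ and $\sum b_j=1$.

**Theorem 3.5.** *Let (1.5) hold with $\theta\in[\pi/2,\pi)$, and put $c=|\cos\theta|$. Suppose that $VI(C,A)\ne\emptyset$, and let $R=\operatorname{dist}(0,VI(C,A))$. Define $x_0=P_C0$ and*
$$x_n=P_C\Big[\sum_{j=1}^nb_j\sigma^jx_{n-j}-\lambda Ax_{n-1}\Big],\quad n\ge1,\tag{3.7}$$
*with parameters satisfying:*

(C1) $0<\beta<1$ *and* $\cos^2(\pi\beta/2)>c$;

(C2) $\lambda=\delta/(16L)$, *where* $\delta=\cos(\pi\beta/2)-c/\cos(\pi\beta/2)$;

(C3) $\sigma=1-6(\log N)/N$, *where $N\ge32$ is the prescribed number of iterations.*

*Then, for a constant $M$ depending only on $\theta$ and $\beta$,*
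$$r(x_N)\le MLR\Big(\frac{\log N}{N}\Big)^{\beta},\qquad\|x_N\|\le\Big(\frac1{\sin\theta}+MN^{-3/2}\Big)R.\tag{3.8}$$
*If $A$ is monotone, the outputs $x_N$ converge strongly to the minimum-norm solution as $N\to\infty$.*

*Conversely, for each $N$ there is a dimension in which every method with $N$ evaluations has residual at least $\frac16\sin^2\theta\,LR\,(2N+2)^{-(2-2\theta/\pi)}$ on some unconstrained problem of this class with $R>0$.*

*Proof.* We divide the proof into four steps. Constants $M_i$ depend only on $\theta$ and $\beta$.

*Step 1: the error equation.* Put $q=\sqrt\sigma\in[1/2,1)$, $\alpha=(1-\sigma)^\beta$, and $\varepsilon=\alpha/\lambda$. By Theorem 3.1 applied to $A+\varepsilon I$, there is $\bar x$ with $\bar w=-\varepsilon\bar x\in F\bar x$.

Condition (1.5) implies $\|w-w'+\varepsilon(x-x')\|\ge\sin\theta\,\|w-w'\|$. Apply this to $(\bar x,\bar w)$ and $(x^*,0)$, where $x^*$ is any solution. It gives
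$$\|\bar x\|\le R/\sin\theta.\tag{3.9}$$

Let $K$ denote convolution with the Taylor coefficients $K_j$ of $(1-\sigma z)^\beta$, and put $(\Delta g)_n=g_n-g_{n-1}$. By (3.7), there are $\nu_n\in N_Cx_n$ with
$$\sum_{j=0}^nK_jx_{n-j}+\lambda(Ax_{n-1}+\nu_n)=0 .$$
For $n\ge1$, put
$$e_n=x_n-\bar x,\qquad g_n=\lambda(Ax_n-A\bar x),\qquad v_n=\lambda(Ax_n+\nu_n-\bar w),\tag{3.10}$$
and let these sequences vanish for $n\le0$. Then, with $t=0$,
$$(K+t)e+v-\Delta g=f.\tag{3.11}$$
Here $f_n=-K_nx_0+(\sum_{j\ge n}K_j)\bar x$ for $n\ge1$, with the additional term $-\lambda(Ax_0-A\bar x)$ when $n=1$. Since $\|x_0\|\le\|\bar x\|$, we have $\|f_n\|\le3\sigma^n\|\bar x\|$. Hence
$$\|f\|_0\le3(1-q)^{-1/2}\|\bar x\|.$$

*Step 2: an a priori bound.* For any $t\ge0$ and any input $f$, the system (3.10)–(3.11) with $\nu_n\in N_Cx_n$ has a unique solution. Indeed, $Ax_n$ cancels in the $n$th equation, which therefore determines $x_n$ by a projection from the earlier terms.

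Suppose that $f,e\in\ell_q$. Then $g,v\in\ell_q$ as well. Adding $te$ to $v$ does not increase the angles in (1.5). So Lemma 2.6 applies to $e$ and
$$v+te=-Ke+d,\qquad d=f+\Delta g .$$
The operator $K$ multiplies $\hat e$ by $(1-qz)^\beta$, whose argument is at most $\pi\beta/2$ in absolute value. Hence
$$\langle e,Ke\rangle_1\ge\cos(\pi\beta/2)\|e\|_{1+\beta}^2,\qquad\|Ke\|_{1-\beta}=\|e\|_{1+\beta}.$$
Also $\langle e,d\rangle_1\le\|e\|_{1+\beta}\|d\|_{1-\beta}$. Substituting in (2.2), we obtain
$$\delta\|e\|_{1+\beta}\le2\|d\|_{1-\beta}.$$

The operator $\Delta$ multiplies $\hat e$ by $1-z/q$, which has modulus $\rho/q\le2\rho$. Moreover, $\|(\Delta g)_n\|\le\lambda L\|(\Delta e)_n\|$. Since $\rho\le2$,
$$\|\Delta g\|_{1-\beta}\le\sqrt2\,\lambda L\|\Delta e\|_0\le4\lambda L\|e\|_{1+\beta}=\tfrac\delta4\|e\|_{1+\beta}.$$
Therefore $\|e\|_{1+\beta}\le4\|f\|_{1-\beta}/\delta$, and so
$$\|e\|_0\le\Theta\|f\|_0,\qquad\Theta=\frac{6}{\delta(1-q)}.\tag{3.12}$$

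*Step 3: the solution belongs to $\ell_q$.* Let $\mathcal T$ be the set of $t\ge0$ for which $f\in\ell_q$ implies $e\in\ell_q$. Let $\Pi_n$ denote truncation after the index $n$.

By (ii), $\langle v_n-g_n,e_n\rangle\ge0$. Pairing (3.11) with $\Pi_ne$ therefore gives $t\|\Pi_ne\|_0\le\|f\|_0+4\|\Pi_ne\|_0$. So $(4,\infty)\subset\mathcal T$.

If $t\in\mathcal T$, then (3.12) and causality give $\|\Pi_ne\|_0\le\Theta\|\Pi_nf\|_0$ for every input. Let $t'\ge0$ satisfy $|t-t'|\le1/(2\Theta)$. A solution for $t'$ solves the system for $t$ with input $f+(t-t')e$. Hence $\|\Pi_ne\|_0\le2\Theta\|f\|_0$ for all $n$, and $t'\in\mathcal T$. After finitely many such steps we reach $0\in\mathcal T$.

*Step 4: conclusion.* By (3.11), (3.12), and the bound on $f$,
$$\|e\|_0+\|v\|_0\le M_1(1-q)^{-3/2}\|\bar x\|.$$
Condition (C3) gives $q^N\le N^{-3}$ and $1-q\ge1/N$. Thus
$$\|e_N\|+\|v_N\|\le M_1N^{-3/2}\|\bar x\|.$$
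Since $r(x_N)\le(\alpha\|\bar x\|+\|v_N\|)/\lambda$, the bounds (3.8) follow from (3.9). As $N\to\infty$, we have $\varepsilon\to0$ and $\|x_N-\bar x\|\to0$. Lemma 2.1 then gives the assertion for monotone $A$.

For the converse, apply Lemma 2.3 to normal blocks on $L\Sigma_{N+1}$. The resulting matrix satisfies $\|B\|\le L$. By the Cauchy–Schwarz inequality and $\cos\theta\le0$, it also satisfies $\langle Bx,x\rangle\ge\cos\theta\,\|Bx\|\|x\|$. By Lemma 2.4(b), the output has residual at least $1/3$, whereas $R=\|B^{-1}b\|\le1/(L\mu_{N+1})$. This is the stated bound. $\square$

**Remark 3.6.** The supremum of the exponents allowed by (C1) is $\beta_1=\frac2\pi\arccos\sqrt c$. The converse excludes every exponent above $\beta_0=\frac2\pi\arccos c$. Since $u\mapsto\log\cos\sqrt u$ is concave on $[0,\pi^2/4)$ and vanishes at $0$, we have
$$\beta_0/\sqrt2\le\beta_1\le\beta_0 .$$
Both exponents equal $1$ in the monotone case. Thus a polynomial rate survives for every angle below $\pi$, and its optimal exponent is of order $\pi-\theta$.

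**Remark 3.7.** We have not determined the exact exponent in Theorem 3.5, or the best constant between $1$ and $4$ in Theorems 3.1 and 3.2. For nonmonotone $A$, Theorem 3.5 controls the residual and the norm of the outputs but does not assert their convergence. The mappings in Theorems 3.3 and 3.4 have no uniform bound on their second derivatives, and our lower bounds do not address randomized methods.
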